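# A Short Proof of the BBQ Bounds for Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret and query bounds of Cesa-Bianchi, Gentile and Orabona (2009) for the BBQ selective sampler. The original analysis estimates the bias and the variance of Regularized Least Squares (RLS) separately and then recombines them. We show that neither estimate is needed: completing one square in an exponential moment bounds the probability of a wrong sign directly. The algorithm and the assumptions are unchanged, and the resulting regret bound is, term by term, at least as good as the original one.

## 1. Introduction

A selective sampler classifies a stream of instances and sees only the labels it asks for. Cesa-Bianchi, Gentile and Orabona (2009), henceforth CGO, introduced the BBQ sampler for arbitrary instance sequences with linear label noise. Their main result (Theorem 1 there) states that BBQ with parameter $\kappa\in[0,1]$ makes $N_T=\mathcal O(d\,T^\kappa\ln T)$ queries in $T$ steps and has regret

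$$R_T\le\min_{0<\varepsilon<1}\left(\varepsilon T_\varepsilon+(2+e)\lceil 1/\kappa\rceil!\left(\frac{8}{\varepsilon^2}\right)^{1/\kappa}+\Big(1+\frac2e\Big)\frac{8d}{\varepsilon^2}\ln\Big(1+\frac{N_T}{d}\Big)\right). \tag{1}$$

Here $d$ is the dimension, and $T_\varepsilon$ counts the steps whose Bayes margin is below $\varepsilon$ in absolute value.

Their proof relies on six properties of RLS, quoted from (Cesa-Bianchi et al., 2006). Five of them concern the error of the estimated margin: a formula for its bias, two inequalities bounding the bias, one bounding the variance, and a tail bound for the centered error. The error event is then split into a bias event and a noise event, and the indicator of the former is relaxed to an exponential so that the two can be added.

In this note all of these steps are replaced by one calculation. Regularization enters the exponential moment of the RLS margin twice: it shifts the mean, which hurts, and it reduces the fluctuations, which helps. The usual variance bound discards the second effect, so the first has to be estimated separately. Kept together, the two effects form a concave quadratic whose maximum is at most $1$.

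### 1.1. Related work and comparison

The closest work is CGO, from which we keep the final summation: the separation of small-margin, unqueried and queried steps, and the integral used for the unqueried ones. Their treatment of small margins follows (Cavallanti et al., 2009). We also use two classical facts, both proved below: Hoeffding's (1963) lemma for signs, and the log-determinant inequality (Lai & Wei, 1982; Azoury & Warmuth, 2001).

Orabona and Cesa-Bianchi (2011) refine and extend the guarantees for RLS-based samplers. As we recall it, their analysis of BBQ retains the bias and variance estimates and already has $1/\varepsilon$ in place of $1/\varepsilon^2$ before the logarithm. We obtain this factor too and claim no novelty for it. Dekel et al. (2012) handle adaptive adversaries with a different query rule, and Agarwal (2013) studies multiclass extensions.

The shortest alternative route to (1) that we know of uses the fixed-design confidence intervals of the bandit literature (Chu et al., 2011; Vakili et al., 2021). These are again proved through a bias bound, a bound on the noise coefficients, and a tail inequality. Proposition 1 of Vakili et al. expresses the trade-off between bias and noise as an identity, but their Theorem 1 then bounds the two parts separately.

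The exponential moment we start from is the one behind self-normalized bounds (Abbasi-Yadkori et al., 2011). There it is averaged over a Gaussian vector, whereas we evaluate it at a single vector. Letting the squared norm of the target enter additively, without a triangle inequality, has a precedent in the confidence sets of Flynn et al. (2023). Our contribution is to reduce the probabilistic part of the BBQ analysis to the calculation in Lemma 1.

## 2. Preliminaries

We work in the model of CGO. The instances $x_1,x_2,\ldots$ and the unknown target $u$ are fixed unit vectors in $\mathbb R^d$. The labels $Y_t\in\{-1,+1\}$ are independent, with $\mathbb E\,Y_t=\Delta_t=u^\top x_t$.

Let $Q_t$ be the set of steps queried up to and including time $t$, with $Q_0=\emptyset$, and let $N_t=|Q_t|$. Define

$$M_t=I+\sum_{s\in Q_t}x_sx_s^\top,\qquad A_t=M_{t-1}+x_tx_t^\top,\qquad r_t=x_t^\top A_t^{-1}x_t>0 .$$

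The RLS margin and prediction at time $t$ are

$$\widehat\Delta_t=x_t^\top A_t^{-1}\sum_{s\in Q_{t-1}}Y_s\,x_s,\qquad \widehat Y_t=\operatorname{sgn}(\widehat\Delta_t),$$

where $\operatorname{sgn}(0)$ is a fixed element of $\{-1,+1\}$. The regret against the Bayes classifier is

$$R_T=\sum_{t=1}^T\rho_t,\qquad \rho_t=\mathbb P\big(Y_t\ne\widehat Y_t\big)-\mathbb P\big(Y_t\ne\operatorname{sgn}(\Delta_t)\big)$$

(see Remark 1 about ties). We write $T_\varepsilon=|\{t\le T:|\Delta_t|<\varepsilon\}|$ and $L_T=\ln\det M_T$.

The query rules we consider never look at the labels. Hence $Q_t$, $A_t$ and $r_t$ are deterministic. The following two lemmas hold for every such rule.

**Lemma 1** *For all $t\ge1$ and $\lambda\in\mathbb R$,*

$$\ln\mathbb E\,e^{-\lambda\widehat\Delta_t}\le 1-\lambda\Delta_t+\frac{\lambda^2r_t}{2}.$$

**Proof:** For a random variable $Y\in\{-1,+1\}$, the function $f(a)=\ln\mathbb E\,e^{-aY}$ has $f(0)=0$, $f'(0)=-\mathbb E\,Y$ and $f''=1-(f')^2\le1$. Thus $f(a)\le a^2/2-a\,\mathbb E\,Y$.

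Put $v=\lambda A_t^{-1}x_t$ and $H=I+x_tx_t^\top$. Then $\lambda\widehat\Delta_t=\sum_{s\in Q_{t-1}}(v^\top x_s)\,Y_s$, and independence gives

$$\ln\mathbb E\,e^{-\lambda\widehat\Delta_t}\le\sum_{s\in Q_{t-1}}\Big(\tfrac12(v^\top x_s)^2-(v^\top x_s)(u^\top x_s)\Big)=\big(\tfrac v2-u\big)^\top A_t\,v+\big(u-\tfrac v2\big)^\top H\,v ,$$

because the matrices $x_sx_s^\top$ sum to $A_t-H$. Since $A_tv=\lambda x_t$, the first term equals $\lambda^2r_t/2-\lambda\Delta_t$. The second term equals

$$\tfrac12\,u^\top Hu-\tfrac12\,(u-v)^\top H(u-v)\le\tfrac12\,u^\top Hu=\tfrac12\big(1+\Delta_t^2\big)\le1 .\qquad\square$$

**Lemma 2** *For all $T\ge1$,*

$$\sum_{t\in Q_T}r_t\le L_T\le d\ln\Big(1+\frac{N_T}{d}\Big).$$

**Proof:** If step $t$ is not queried, then $M_t=M_{t-1}$. If it is queried, then $M_t=A_t$ and

$$\frac{\det M_{t-1}}{\det M_t}=\det\big(I-A_t^{-1}x_tx_t^\top\big)=1-r_t\le e^{-r_t},$$

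since $A_t^{-1}x_tx_t^\top$ has rank one and trace $r_t$. Multiplying over $t$ and using $M_0=I$ proves the first inequality. The second is the AM–GM inequality for the eigenvalues of $M_T$, whose sum is $d+N_T$. $\square$

## 3. A new analysis of the BBQ algorithm

The sampler compares $r_t$ with a threshold that decays polynomially in $t$.

> **Algorithm 1** BBQ (CGO)
>
> **Parameter:** $\kappa\in[0,1]$.
>
> At each step $t=1,2,\ldots$, receive $x_t$, predict $\widehat Y_t$, and query $Y_t$ if and only if $r_t>t^{-\kappa}$.

**Theorem 1** *For every $\kappa\in[0,1]$ and $T\ge1$, BBQ makes $N_T\le d\,T^\kappa\ln(1+T/d)$ queries. If $\kappa>0$, then for every $\varepsilon\in(0,1)$ its regret satisfies*

$$R_T\le\varepsilon T_\varepsilon+e\,\lceil1/\kappa\rceil!\left(\frac{2}{\varepsilon^2}\right)^{1/\kappa}+\frac{2d}{\varepsilon}\ln\Big(1+\frac{N_T}{d}\Big). \tag{2}$$

Each term of (2) is at most the corresponding term of (1), and (1) is vacuous when $\kappa=0$. So Theorem 1 contains the main theorem of CGO.

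The proof also gives their extension to reproducing kernel Hilbert spaces. It establishes $N_T\le T^\kappa L_T$, and (2) with last term $2L_T/\varepsilon$. In a Hilbert space we apply these bounds within the span of $u,x_1,\ldots,x_T$. There $L_T=\sum_i\ln(1+\mu_i)$, where the $\mu_i$ are the eigenvalues of the Gram matrix of the queried instances.

**Proof:** [of Theorem 1] Every $t\in Q_T$ has $r_t>T^{-\kappa}$. Lemma 2 and $N_T\le T$ therefore give $N_T\le T^\kappa L_T\le d\,T^\kappa\ln(1+T/d)$.

We turn to the regret. The two possible predictions at time $t$ have error probabilities $(1\pm|\Delta_t|)/2$, and $\widehat Y_t$ is independent of $Y_t$. Hence $\rho_t=|\Delta_t|\,\mathbb P\big(\widehat Y_t\ne\operatorname{sgn}(\Delta_t)\big)$. Take $\lambda=\Delta_t/r_t$. Whenever $\widehat Y_t\ne\operatorname{sgn}(\Delta_t)$ we have $e^{-\lambda\widehat\Delta_t}\ge1$, so Markov's inequality and Lemma 1 yield

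$$\rho_t\le|\Delta_t|\exp\Big(1-\frac{\Delta_t^2}{2r_t}\Big). \tag{3}$$

Each step is of one of three kinds.

- If $|\Delta_t|<\varepsilon$, then $\rho_t\le|\Delta_t|<\varepsilon$. These steps contribute at most $\varepsilon T_\varepsilon$.

- If $|\Delta_t|\ge\varepsilon$ and $t$ is queried, then (3) and $e^{1-z}\le1/z$ for $z>0$ give $\rho_t\le2r_t/\varepsilon$. By Lemma 2, these steps contribute at most $2L_T/\varepsilon\le(2d/\varepsilon)\ln(1+N_T/d)$.

- If $|\Delta_t|\ge\varepsilon$ and $t$ is not queried, then $r_t\le t^{-\kappa}$, and (3) with $|\Delta_t|\le1$ gives $\rho_t\le e^{1-\varepsilon^2t^\kappa/2}$. This bound decreases in $t$, so these steps contribute at most
$$\int_0^\infty e^{1-\varepsilon^2z^\kappa/2}\,dz=e\,\Gamma\Big(1+\frac1\kappa\Big)\left(\frac2{\varepsilon^2}\right)^{1/\kappa}\le e\,\lceil1/\kappa\rceil!\left(\frac2{\varepsilon^2}\right)^{1/\kappa}.$$
Here we substituted $y=\varepsilon^2z^\kappa/2$ and used that $\Gamma$ increases on $[2,\infty)$.

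Adding the three contributions proves (2). $\square$

**Remark 1** *CGO write the regret of step $t$ as $\mathbb P(Y_t\widehat\Delta_t<0)-\mathbb P(Y_t\Delta_t<0)$. When $\Delta_t\ne0$ this is at most $\rho_t$, so our bounds cover it. When $\Delta_t=0$ it must be read as the difference of error probabilities $\rho_t$, since literally it charges the Bayes classifier nothing for guessing a fair coin. Under the literal reading, (1) itself fails. Indeed, let $\kappa>0$ and repeat one instance orthogonal to $u$. After the first query, $\widehat\Delta_t\neq0$ with probability at least $1/2$, so each step costs at least $1/4$, whereas (1) with $\varepsilon=1/8$ allows only $T/8+\mathcal O(\ln T)$.*

## 4. A guarantee for a prescribed accuracy

CGO also show that $\widetilde{\mathcal O}(d/\varepsilon^2)$ queries suffice to estimate all unqueried margins to a given accuracy $\varepsilon$. For this they use a second algorithm, Parametric BBQ, whose query condition involves the separate bias and variance estimates. We do not reanalyze that condition. As a by-product of Lemma 1, however, a plain threshold on $r_t$ has the same two guarantees.

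**Theorem 2** *Fix $\varepsilon,\delta\in(0,1)$ and let $K_t=\frac{2}{\varepsilon^2}\ln\frac{2e\,t(t+1)}{\delta}$. Suppose that $Y_t$ is queried if and only if $r_t>1/K_t$. Then:*

1. *with probability at least $1-\delta$, every unqueried step $t$ has $|\widehat\Delta_t-\Delta_t|\le\varepsilon$;*
2. *for all $T$, we have $N_T\le d\,K_T\ln(1+K_T^2)=\mathcal O\Big(\frac d{\varepsilon^2}\big(\ln\frac T\delta\big)\ln\frac{\ln(T/\delta)}\varepsilon\Big)$.*

**Proof:** On an unqueried step, Markov's inequality and Lemma 1 with $\lambda=\pm\varepsilon/r_t$ give

$$\mathbb P\big(|\widehat\Delta_t-\Delta_t|>\varepsilon\big)\le2\exp\Big(1-\frac{\varepsilon^2}{2r_t}\Big)\le\frac{\delta}{t(t+1)} .$$

Summing over $t$ proves the first claim. For the second, Lemma 2 gives $N_T\le d\,K_T\ln(1+N_T/d)$. Since $\ln(1+z)\le\sqrt z$ for $z\ge0$, this implies $N_T/d\le K_T^2$, which we substitute into the logarithm. $\square$

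## 5. Conclusions

The BBQ bounds follow from one exponential moment and one telescoping determinant. Of the four auxiliary quantities in the original analysis, only $r_t$ remains, and the algorithm already computes it. Like the original proof, ours needs the instances and the queries to be independent of the labels, so it does not cover adaptive adversaries or margin-based query rules.
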